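\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\erfc}{\mathsf{erfc}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\Fb}{\bar F}
\newcommand{\Pe}{P_{\varepsilon}}
\newcommand{\Plin}{P_{\varepsilon,\mathrm{LIN}}}
\newcommand{\Pfa}{P_{\varepsilon,\mathrm{FA}}}
\newcommand{\Pml}{P_{\varepsilon,\mathrm{ML}}}
\newcommand{\Ylin}{Y_{\mathrm{LIN}}}
\newcommand{\Yfa}{Y_{\mathrm{FA}}}

\begin{document}

\title{Linear and First-Arrival Detection for Molecular Timing Channels:
Short Proofs Without Unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equiprobable bit is sent by releasing $M$ particles together at time $0$ or
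at time $\Delta$, and the particles arrive after independent, identically
distributed delays. Murin, Farsad, Chowdhury and Goldsmith showed that if the
delays are $\alpha$-stable with $\alpha<1$, then optimal detection from a
weighted average of the arrival times is no better than optimal detection from
one particle. Their proof appeals to the unimodality of stable laws. We give a
proof of a few lines that needs only the characteristic function: the average
is distributed as one arrival time plus independent noise. For L\'evy delays we
also give short proofs of their theorems on the threshold and the error
exponent of the first-arrival (FA) detector, again without unimodality, and we
prove that maximum-likelihood (ML) detection from all the arrivals has a
strictly larger exponent.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a molecular timing channel the message determines when
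particles are released, and the receiver sees when they arrive. The travel time
acts as additive noise. With a drift this noise is inverse Gaussian, and
averaging several arrival times helps \cite{sri12}. In the diffusion-based
molecular timing (DBMT) channel without drift the noise has the L\'evy law,
which is stable with exponent $1/2$.

Murin, Farsad, Chowdhury and Goldsmith \cite{murin} showed that averaging
cannot help in the second case. For any $\alpha$-stable noise with $\alpha<1$,
a detector that sees a weighted average of $M$ arrival times errs at least as
often as the optimal single-particle detector \cite[Thm.~1]{murin}. We take
this to be the main theorem of \cite{murin}. Its proof there has three steps.
The average is shown to be stable with a larger scale, the unimodality of
stable laws is quoted, and from unimodality it is inferred that the error
probability grows with the scale. Unimodality is elementary for the L\'evy
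density. For general stable laws, which have no closed-form density, it is a
substantial theorem, due to Yamazato \cite{yamazato}; see \cite{simon} for a
later proof. The subsequent works \cite{div1,div2} quote the result on averaging
without a new proof.

In this work we keep the first step, which takes one line, and dispense with
the other two. The characteristic function of the averaged noise contains that
of a single delay as a factor. A receiver with one particle can therefore
imitate the linear receiver by adding noise of its own, and the theorem
follows. Nothing about the shape of the density or of the decision regions is
needed.

The principle behind this argument is classical. That independent noise cannot
help is the easy direction of Blackwell's comparison of experiments
\cite{blackwell}. The convolution criterion for location families is due to
Boll (see \cite{torgersen}), and comparisons of such families, including those
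that differ in scale, appear in \cite{stone,lehmann}. The growth of the stable
scale under averaging is also familiar in risk theory; see
\cite[Sec.~2.4]{cew}, which describes work of Ibragimov. We claim only the
application of these facts to the theorem of \cite{murin}.

As a replacement for averaging, \cite{murin} proposed detection from the first
arrival (FA). We also simplify the two theorems that describe this detector for
L\'evy noise. The first says that it is a threshold test whose threshold
decreases with $M$ \cite[Thm.~2]{murin}. Uniqueness of the threshold is proved
in \cite[App.~A]{murin} for $M=1$, while \cite{div1,div2} assume that the FA
density is unimodal and verify this for large $M$. We write the threshold
equation as an integral of increasing factors, which gives existence,
uniqueness and monotonicity for all $M$ together.

The second theorem identifies the error exponent \cite[Thm.~4]{murin}. The
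original argument estimates the speed at which the threshold converges. The
simplest earlier proof that we know is that of \cite[Thm.~2]{div1}, repeated in
\cite{div2}, for which the authors acknowledge comments of Montanari. It uses a
unimodality lemma, the threshold form of the detector, and convergence of the
threshold, the last obtained from extreme value theory. We keep its upper bound
on the error probability and replace these three ingredients by a pointwise
lower bound on the FA density. The mismatch bound and the non-binary results
\cite[Thms.~3, 5, 6]{murin} are not treated here.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:lin} proves the main
theorem. Section~\ref{sec:fa} derives the FA detector,
Section~\ref{sec:exp} compares its error exponent with that of the
maximum-likelihood (ML) detector, and Section~\ref{sec:conc} concludes.

{\bf\slshape Notation:} Random variables (RVs) are written in upper case and
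their values in lower case. The symbol $\stackrel{d}{=}$ stands for equality in
distribution, $j=\sqrt{-1}$, logarithms are natural, and
$\erfc(x)=\frac{2}{\sqrt\pi}\int_x^\infty e^{-u^2}du$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

Fix $\Delta>0$ and an integer $M\ge1$. The release time $X$ is uniform on
$\{0,\Delta\}$, and the arrival times are
\begin{equation}
Y_m=X+Z_m,\qquad m=1,\dots,M,
\end{equation}
where the delays $Z_m$ are independent and identically distributed, and are
independent of $X$. They have density $f$ and survival function
$\Fb(z)=\Pr\{Z_1>z\}$.

A \emph{rule} is a measurable map from an observation to $\{0,\Delta\}$. Suppose
that the observation has conditional densities $p_0$ and $p_\Delta$. The rule
that declares $\Delta$ on a set $\mathcal A$ errs with probability
$\frac12(\int_{\mathcal A}p_0+\int_{\mathcal A^c}p_\Delta)$. Hence the ML rule,
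which selects the larger density, is optimal, and its error probability is
\begin{equation}\label{eq:overlap}
\frac12\int\min\{p_0,p_\Delta\}.
\end{equation}
We write $\Pe$, $\Plin$, $\Pfa$ and $\Pml$ for this minimal error probability
when the observation is, respectively,
\begin{equation*}
Y_1,\quad \Ylin=\sum_{m=1}^M w_mY_m,\quad \Yfa=\min_m Y_m,\quad (Y_m)_{m=1}^M.
\end{equation*}
The weights $w_m$ are fixed and sum to one.

\subsection{Stable Distributions}

\begin{definition}[Stable distribution]
Let $0<\alpha<1$, $c>0$ and $|\beta|\le1$. The law $\mathscr S(0,c,\alpha,\beta)$
has characteristic function $e^{-\psi(t)}$, where
\begin{equation*}
\psi(t)=|ct|^\alpha\left(1-j\beta\,\sgn(t)\tan\frac{\pi\alpha}{2}\right).
\end{equation*}
\end{definition}

This law has a density because $e^{-\psi}$ is integrable. From the formula,
\begin{equation}\label{eq:homog}
\psi(at)=a^\alpha\psi(t),\qquad a\ge0.
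\end{equation}

\subsection{The DBMT Channel}

In the DBMT channel the delays have the L\'evy law $\mathscr S(0,c,\frac12,1)$,
with $c$ proportional to the squared distance from the transmitter to the
receiver. Its density vanishes for $z\le0$, and for $z>0$,
\begin{equation}\label{eq:levy}
f(z)=\sqrt{\frac{c}{2\pi z^3}}\,e^{-\frac{c}{2z}},\quad
\Fb(z)=1-\erfc\left(\sqrt{\frac{c}{2z}}\right).
\end{equation}

\section{Transmission over Stable Noise Channels: Linear Detection}
\label{sec:lin}

The following is \cite[Thm.~1]{murin}.

\begin{theorem}\label{thm:lin}
Let $Z_m\sim\mathscr S(0,c,\alpha,\beta)$ with $0<\alpha<1$, and let $w_m\ge0$
with $\sum_m w_m=1$. Then $\Plin\ge\Pe$.
\end{theorem}

\begin{proof}
Put $s=\sum_m w_m^\alpha\ge\sum_m w_m=1$ and $W=(s-1)^{1/\alpha}Z_0$, where
$Z_0$ is a copy of $Z_1$ independent of everything else. By \eqref{eq:homog},
$\sum_m w_mZ_m$ and $Z_1+W$ both have characteristic function $e^{-s\psi}$.
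Both are independent of $X$, so
\begin{equation}\label{eq:sim}
(X,\Ylin)\stackrel{d}{=}(X,Y_1+W).
\end{equation}
For any rule $\delta$ and any fixed $u$, the map $y\mapsto\delta(y+u)$ is a
single-particle rule, so $\Pr\{\delta(Y_1+u)\ne X\}\ge\Pe$. Averaging $u$ over
the law of $W$ gives $\Pr\{\delta(\Ylin)\ne X\}\ge\Pe$.
\end{proof}

\begin{remark}[{\em The single-particle benchmark}]
As in the proof in \cite{murin}, $\Pe$ is the optimal single-particle error
probability for the same noise law. The statement in \cite{murin} refers to its
explicit value for L\'evy noise. That value is the case $M=1$ of
\eqref{eq:pfa}, which is derived independently below.
\end{remark}

\begin{remark}[{\em Physical meaning}]
For the DBMT channel with distance $d$, the function $e^{-s\psi}$ describes the
time to diffuse over the distance $sd$. Averaging thus amounts to using one
particle and moving the receiver farther away. That particle must pass the
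distance $d$ first, and $W$ is the duration of the rest of its journey.
\end{remark}

\begin{remark}[{\em Other inputs and signed weights}]
The proof does not use the law of $X$, so it applies to any finite
constellation with any prior. It also allows real weights with
$\sum_m w_m=1$. In that case take
$s=\sum_{w_m>0}w_m^\alpha\ge\sum_{w_m>0}\min\{w_m,1\}\ge1$, and add to $W$ an
independent copy of $\sum_{w_m<0}w_mZ_m$. Then \eqref{eq:sim} still holds.
\end{remark}

The inequality proved in \cite{murin} is the weak one above, although the text
there describes the linear detector as worse. The strict form also follows from
\eqref{eq:sim}. Here, and only here, we use the standard fact that the support
of $\mathscr S(0,c,\alpha,\beta)$ is a half-line or the whole line
\cite[Ch.~1]{nolan}.

\begin{corollary}
In Theorem~\ref{thm:lin}, if at least two weights are positive, then
$\Plin>\Pe$.
\end{corollary}

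\begin{proof}
Now $s>1$, so the support of $W$ contains a half-line. Let $\delta$ be the ML
rule for $\Ylin$ and let $q(u)=\Pr\{\delta(Z_1+u)=\Delta\}$. The function $q$ is
continuous because $Z_1$ has a density. The rule $y\mapsto\delta(y+u)$, applied
to $Y_1$, errs with probability $\frac12(1+q(u)-q(u+\Delta))\ge\Pe$. If
$\Plin=\Pe$, then equality holds on the support of $W$, so
$q(u+\Delta)-q(u)=1-2\Pe$ on a half-line. This constant is positive by
\eqref{eq:overlap}, since no probability density is $\Delta$-periodic. Hence
$q$ is unbounded, which contradicts $0\le q\le1$.
\end{proof}

\section{Transmission over the DBMT Channel: FA Detection}\label{sec:fa}

The smallest delay has survival function $\Fb^M$. Given $X=x$, the density of
$\Yfa$ is therefore $g_M(y-x)$, where
\begin{equation}\label{eq:g}
g_M(z)=Mf(z)\Fb(z)^{M-1}.
\end{equation}
For L\'evy delays and $y>\Delta$, define
\begin{align}
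L_M(y)=y(y-\Delta)\bigg(&\log\frac{y}{y-\Delta}\nonumber\\
&+\frac{2(M-1)}{3}\log\frac{\Fb(y-\Delta)}{\Fb(y)}\bigg).\label{eq:L}
\end{align}
The next statement contains \cite[Prop.~1 and Thm.~2]{murin}.

\begin{theorem}\label{thm:fa}
Let the delays have the L\'evy law \eqref{eq:levy}. For each $M\ge1$ the
equation $L_M(y)=c\Delta/3$ has exactly one solution $\theta_M>\Delta$, and
$\Delta+c/3>\theta_1>\theta_2>\cdots$. The ML rule based on $\Yfa$ declares
$\Delta$ when $\Yfa\ge\theta_M$ and $0$ otherwise. Its error probability is
\begin{equation}\label{eq:pfa}
\Pfa=\tfrac12\left(\Fb(\theta_M)^M+1-\Fb(\theta_M-\Delta)^M\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $r(z)=zf(z)/\Fb(z)$, the generalized failure rate of the delay
\cite{lariviere}. It increases with $z>0$, because
\begin{equation*}
\frac1{r(z)}=\int_1^\infty\frac{f(zv)}{f(z)}\,dv
=\int_1^\infty v^{-3/2}e^{\frac{c}{2z}(1-\frac1v)}\,dv.
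\end{equation*}
Writing each logarithm in \eqref{eq:L} as an integral, we get for $u>0$
\begin{align*}
&L_M(\Delta+u)\\
&\quad=(u+\Delta)\int_0^\Delta\frac{u}{u+t}
\left(1+\frac{2(M-1)}{3}\,r(u+t)\right)dt.
\end{align*}
The right-hand side is strictly increasing in both $u$ and $M$, and it exceeds
$u\Delta$. By \eqref{eq:L} it is continuous and tends to $0$ as $u\downarrow0$.
This proves all the claims about the roots $\theta_M$.

For $0<y\le\Delta$ only $X=0$ has positive likelihood. For $y>\Delta$,
\eqref{eq:levy} and \eqref{eq:g} give
\begin{equation*}
\log\frac{g_M(y-\Delta)}{g_M(y)}
=\frac{3}{2y(y-\Delta)}\left(L_M(y)-\frac{c\Delta}{3}\right),
\end{equation*}
which is nonnegative exactly when $y\ge\theta_M$. The resulting rule errs with
probability $\Fb(\theta_M)^M$ when $X=0$, and with probability
$1-\Fb(\theta_M-\Delta)^M$ when $X=\Delta$.
\end{proof}

\section{Error Exponents of the FA and ML Detectors}\label{sec:exp}

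\subsection{The FA Detector}

The L\'evy case of the following theorem is \cite[Thm.~4]{murin}. The proof
does not use Theorem~\ref{thm:fa}.

\begin{theorem}\label{thm:exp}
Suppose that $f$ vanishes on $(-\infty,0]$ and is positive on $(0,\tau)$ for
some $\tau>\Delta$. Then
\begin{equation*}
\mathsf E_{\mathrm{FA}}\triangleq\lim_{M\to\infty}-\frac{\log\Pfa}{M}
=-\log\Fb(\Delta).
\end{equation*}
For L\'evy delays this equals $-\log\big(1-\erfc\big(\sqrt{c/(2\Delta)}\big)\big)$.
\end{theorem}

\begin{proof}
Fix $b\in(\Delta,\tau)$. The constant
$K_b=\int_\Delta^b\min\{f(y),f(y-\Delta)\}\,dy$ is positive and does not depend
on $M$. We have
\begin{equation*}
K_b\Fb(b)^M\stackrel{(a)}{\le}
\int_\Delta^\infty\!\min\{g_M(y),g_M(y-\Delta)\}\,dy
\stackrel{(b)}{\le}\Fb(\Delta)^M,
\end{equation*}
where (a) holds because $g_M(z)\ge f(z)\Fb(b)^M$ for $z\le b$, and (b) because
the integrand is at most $g_M(y)$. By \eqref{eq:overlap} the integral equals
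$2\Pfa$. Take logarithms, divide by $M$, let $M\to\infty$, and then let
$b\downarrow\Delta$.
\end{proof}

\subsection{The ML Detector}

In \cite[Sec.~V-B]{murin} the ML exponent is found numerically to exceed
$\mathsf E_{\mathrm{FA}}$ for twelve pairs $(c,\Delta)$. Chernoff's bound
\cite{chernoff}, which is also used there, gives a proof for every pair.

\begin{proposition}
For L\'evy delays and all $c,\Delta>0$,
\begin{equation*}
\liminf_{M\to\infty}-\frac{\log\Pml}{M}>\mathsf E_{\mathrm{FA}}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\rho(y)=f(y-\Delta)/f(y)$ for $y>\Delta$, and let $0<\lambda<1$. Inserting
$\min\{p_0,p_\Delta\}\le p_0^{1-\lambda}p_\Delta^\lambda$ in \eqref{eq:overlap}
gives $2\Pml\le B(\lambda)^M$, where
$B(\lambda)=\int_\Delta^\infty f\rho^\lambda\,dy$. As $\lambda\downarrow0$, the
function $(\rho^\lambda-1)/\lambda$ decreases to $\log\rho$. It is at most
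$\rho$, and $\int_\Delta^\infty f\rho\,dy=1$. By monotone convergence,
\begin{equation*}
\frac{B(\lambda)-\Fb(\Delta)}{\lambda}\;\longrightarrow\;
\int_\Delta^\infty f\log\rho\,dy=-\infty.
\end{equation*}
The integral diverges because $f(\Delta)>0$ and
$\log\rho(y)\sim-c/(2(y-\Delta))$ as $y\downarrow\Delta$. Hence
$B(\lambda)<\Fb(\Delta)$ for some $\lambda$, and the claim follows from
Theorem~\ref{thm:exp}.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under $\alpha$-stable noise with $\alpha<1$, a weighted average of arrival times
can be simulated from a single arrival time. This observation proves the main
theorem of \cite{murin} at full strength. For L\'evy noise, the FA threshold
comes from one monotone integral, and the FA error exponent comes from a
pointwise bound on the FA density. None of the three proofs uses unimodality.

\begin{thebibliography}{99}

\bibitem{sri12}
K.~V. Srinivas, A.~W. Eckford, and R.~S. Adve, ``Molecular communication in
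fluid media: The additive inverse Gaussian noise channel,'' \emph{IEEE Trans.
Inf. Theory}, vol.~58, no.~7, pp.~4678--4692, 2012.

\bibitem{murin}
Y.~Murin, N.~Farsad, M.~Chowdhury, and A.~J. Goldsmith, ``Optimal detection for
diffusion-based molecular timing channels,'' arXiv:1709.02977, 2017.

\bibitem{yamazato}
M.~Yamazato, ``Unimodality of infinitely divisible distribution functions of
class $L$,'' \emph{Ann. Probab.}, vol.~6, no.~4, pp.~523--531, 1978.

\bibitem{simon}
T.~Simon, ``A multiplicative short proof for the unimodality of stable
densities,'' \emph{Electron. Commun. Probab.}, vol.~16, pp.~623--629, 2011.

\bibitem{div1}
Y.~Murin, M.~Chowdhury, N.~Farsad, and A.~Goldsmith, ``Diversity gain of
one-shot communication over molecular timing channels,'' arXiv:1709.07976, 2017.

\bibitem{div2}
Y.~Murin, N.~Farsad, M.~Chowdhury, and A.~Goldsmith, ``Exploiting diversity in
molecular timing channels via order statistics,'' arXiv:1801.05567, 2018.

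\bibitem{blackwell}
D.~Blackwell, ``Comparison of experiments,'' in \emph{Proc. Second Berkeley
Symp. Math. Statist. Probab.}, 1951, pp.~93--102.

\bibitem{torgersen}
E.~N. Torgersen, ``Comparison of translation experiments,'' \emph{Ann. Math.
Statist.}, vol.~43, no.~5, pp.~1383--1399, 1972.

\bibitem{stone}
M.~Stone, ``Non-equivalent comparisons of experiments and their use for
experiments involving location parameters,'' \emph{Ann. Math. Statist.},
vol.~32, no.~1, pp.~326--332, 1961.

\bibitem{lehmann}
E.~L. Lehmann, ``Comparing location experiments,'' \emph{Ann. Statist.},
vol.~16, no.~2, pp.~521--533, 1988.

\bibitem{cew}
Y.~Chen, P.~Embrechts, and R.~Wang, ``An unexpected stochastic dominance:
Pareto distributions, dependence, and diversification,'' arXiv:2208.08471, 2022.

\bibitem{nolan}
J.~P. Nolan, \emph{Univariate Stable Distributions: Models for Heavy Tailed
Data}. Springer, 2020.

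\bibitem{lariviere}
M.~A. Lariviere, ``A note on probability distributions with increasing
generalized failure rates,'' \emph{Oper. Res.}, vol.~54, no.~3, pp.~602--604,
2006.

\bibitem{chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis
based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4,
pp.~493--507, 1952.

\end{thebibliography}

\end{document}
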